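# Maximum Marginal Likelihood without a Condition Number: The Polynomial case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for tamed particle Langevin algorithms depend on a convexity constant, a local Lipschitz constant, and a power of the dimension $d$ that increases with the growth of the gradient. We show that none of these is intrinsic when the negative log-density is a convex polynomial. In isotropic coordinates, the Hessian of every such potential has operator norm $d^{o(1)}$ with high probability, whatever its coefficients. The curvature of the marginal log-likelihood agrees, within the same factor, with the Schur complement of the averaged Hessian. Consequently, an Expectation-Maximization (EM) algorithm whose M-step may also translate the latent variable converges globally in $d^{o(1)}\log(1/\epsilon)$ iterations. After a linear reparametrisation, an explicit particle Langevin scheme needs $d^{1+o(1)}$ iterations at fixed accuracy, for every degree and without strong convexity.

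## 1. Introduction

The EM algorithm [14] maximises a marginal likelihood $k(\theta)=\int e^{-U(\theta,x)}dx$, where $x$ is a latent variable and $U$ is the negative joint log-density at the observed data. Its speed is governed by the fraction of missing information, which can be arbitrarily close to one even for quadratic $U$. In the quadratic case the difficulty disappears once the M-step is allowed to translate $x$, a simple instance of the augmentation strategies of [21, 25]. Beyond that case, global linear rates involve the ratio of a smoothness constant to a convexity or log-Sobolev constant, see [9].

When the E-step is intractable, it can be replaced by a Langevin chain [13] or by interacting particles [19]. The interacting particle Langevin algorithm (IPLA) [1] has non-asymptotic guarantees for strongly convex $U$ with Lipschitz gradient. Johnston, Makras and Sabanis [16] used taming to admit gradients with growth of order $\ell+1$. Their better scheme needs of order $d^{2\ell+2}\epsilon^{-2}$ iterations. For the polynomial of degree 60 in their experiments this reads $d^{118}$, yet the scheme works well in dimension one hundred. Other analyses of tamed algorithms weaken convexity or smoothness [22, 23, 24], but still take the growth constants as inputs. General log-concave samplers avoid such inputs at a higher cost, for example $\tilde O(d^2)$ evaluations per sample from a warm start in isotropic position [18].

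A condition number has two halves, isoperimetry and smoothness. For log-concave laws the first is automatic in isotropic position, by the work on the Kannan–Lovász–Simonovits conjecture [17, 4]. The second is not, even in dimension one and under quartic growth (Section 4.2).

In this paper, we prove that smoothness is also automatic, up to a factor $d^{o(1)}$, for every convex polynomial of fixed degree. No sparsity, symmetry or sum-of-powers structure is assumed. We also prove that integrating out $x$ removes essentially no more curvature than minimising over translations of $x$. These results (Theorem 1) yield a global rate for EM (Theorem 2) and an error bound for a particle scheme (Theorem 3).

### 1.1. Notation

For a symmetric matrix $M$ we write $M[a]=\langle a,Ma\rangle$. Relative entropy, mutual information and the Wasserstein-2 distance are denoted by $\mathrm{KL}$, $\mathcal I$ and $W_2$. The letter $G$, with or without decorations, denotes a standard Gaussian vector. Constants $C$ depend only on the degree $p$ and may change between lines. With the same convention,

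$$L=\log(n+2),\qquad \omega(n)=\exp\Big(C\sqrt{L\log(2L)}\Big)=n^{o(1)}.$$

Thus $\omega(n)$ absorbs fixed powers of itself and of $L$.

## 2. Setting and Definitions

### 2.1. Initial setup

Write $v=(\theta,x)\in\mathbb R^d$ with $d=d^\theta+d^x$, and let $V=-\log k$. The posterior $\pi_\theta\propto e^{-U(\theta,\cdot)}$ has mean $m_\theta$ and covariance $\Sigma_\theta$. We seek a minimiser $\theta^*$ of $V$.

For $N$ particles, put $d_N=d^\theta+Nd^x$ and

$$z=(\sqrt N\theta,x^1,\dots,x^N),\qquad \Phi(z)=\sum_{i=1}^N\big(U(\theta,x^i)-\min U\big),\qquad \pi^N\propto e^{-\Phi}.$$

IPLA is the unadjusted Langevin algorithm for $\pi^N$, and the $\theta$-marginal of $\pi^N$ is proportional to $k^N$. Let $\alpha\le\beta$ be the extreme eigenvalues of the $d\times d$ matrix

$$\bar J=\mathbb E_{\pi^N}\nabla^2U(\theta,X^1).$$

A block lower-triangular substitution $v=B\tilde v$ reparametrises $\theta$ linearly and multiplies $k$ by a constant. Taking for $B$ the Cholesky factor of $\bar J^{-1}$ makes $\alpha=\beta=1$.

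### 2.2. The algorithms

The first algorithm is parameter-expanded EM [21] with a location expansion. For polynomial $U$, its E-step requires only finitely many posterior moments.

**Algorithm 1 (shifted EM).** Given $\theta_j$, set

$$(\theta_{j+1},b_{j+1})\in\arg\min_{\theta,\,b}\ \mathbb E_{X\sim\pi_{\theta_j}}U(\theta,X+b),$$

and discard $b_{j+1}$.

The second stabilises IPLA by subdividing the drift step. For $M=1,2,4,\dots$, run $M$ gradient steps $y^+=y-h\nabla\Phi(y)$ of size $h=\lambda/M$, starting at $z$. Accept the first $M$ for which every step satisfies

$$\Phi(y^+)\le\Phi(y)-\tfrac h2|\nabla\Phi(y)|^2,\tag{1}$$

and call the endpoint $\mathcal G_\lambda(z)$.

**Algorithm 2 (subdivided IPLA).** Start at the minimiser $Y_0=z^*$ of $\Phi$, where every pair $(\theta,x^i)$ minimises $U$. Set

$$Y_{j+1}=\mathcal G_\lambda(Y_j)+\sqrt{2\lambda}\,G_{j+1},$$

and return the parameter $\theta_j$ encoded in $Y_j$.

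Whenever $M=1$ is accepted, this is exactly an IPLA step.

### 2.3. Essential quantities and proof strategy

Define the Bregman divergence and the second difference by

$$D(v',v)=U(v')-U(v)-\langle\nabla U(v),v'-v\rangle,\qquad \Delta(v,a)=D(v+a,v)+D(v-a,v).$$

For fixed $\theta$, let $X\sim\pi_\theta$, $Z=(\theta,X)$, and

$$\Psi(a)=\Psi_\theta(a)=\mathbb E\,\Delta(Z,a).$$

This even convex function measures the cost of a deterministic translation.

Here and in Subsection 3.2, we put $n=d^x$ and make an affine change of $x$ so that $m_\theta=0$ and $\Sigma_\theta=I$. We identify $a\in\mathbb R^n$ with $(0,a)$. For a random vector $a$, possibly dependent on $X$, and $r\ge1$, set

$$\|a\|_r=\inf\{s>0:\mathbb E\Delta(Z,a/s)\le r\},\qquad \|a\|_r^\circ=\inf\{s>0:\mathbb E\Psi(a/s)\le r\}.$$

Both are seminorms and are non-increasing in $r$. The second depends only on the law of $a$, and conditional expectation does not increase it.

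Let $\Lambda(\xi)=\log\mathbb Ee^{\langle\xi,X\rangle}$. Its Legendre transform $\Lambda^*(y)$ is the least entropy relative to $\pi_\theta$ of a law with mean $y$. The quantity to be bounded is

$$\Theta(r)=1+\sup\{\|y\|_q^\circ:\ q\ge r,\ y\in\mathbb R^n,\ \Lambda^*(y)\le q\}.$$

It compares the cost of translating the posterior with the cost of moving its mean by any means.

A change of mean can be realised by a cheap random displacement, but this displacement depends on $X$. We split it into a part that carries little information about $X$ and a sum of finer corrections. The first part can be decoupled from $X$. The corrections are controlled by $\Theta$ at larger values of $r$. This gives a recursion in $r$, which closes at $r=n$.

## 3. Main Assumptions and Results

There is a single assumption.

**A1.** $U$ is a convex polynomial of degree at most $p$, and $\int e^{-U}<\infty$.

**Remark 1.** Under A1, $U$ is coercive, so it has degree at least two on every line. By convexity, $U(v)/|v|\to\infty$. All exponential moments are therefore finite. The function $V$ is smooth, convex and coercive, and $\mathbb E\nabla U(Z)=(\nabla V(\theta),0)$.

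**Remark 2.** We allow $d^\theta=0$ in Theorem 1 and the statements leading to it. In particular, they apply to $\Phi$, which satisfies A1 with the same $p$.

### 3.1. Convex polynomials and inherited properties

The following are versions of the engulfing property of sections of convex functions [7, 8]. They are proved in Appendix A.2.

**Property 1.** For all $v,a,b$ and $s\ge0$,

$$\nabla^2U(v)[a]+\Delta(v,a)+D(v,v+a)\le C\,D(v+a,v),$$

$$\Delta(v,sa)\le C\max(s^2,s^p)\Delta(v,a),\qquad \Delta(v,a+b)\le C\big(\Delta(v,a)+\Delta(v,b)\big).$$

**Property 2.** For all $v,v',a$, one has $\Delta(v',a)\le C\big(\Delta(v,a)+D(v',v)\big)$.

**Property 3.** Every absolutely continuous path satisfies $D(v_1,v_0)\le C\int_0^1\nabla^2U(v_t)[\dot v_t]\,dt$.

Property 1 implies that, for $r\le r'$,

$$\|a\|_r\le C\sqrt{r'/r}\,\|a\|_{r'},\qquad \|a\|^\circ_r\le C\sqrt{r'/r}\,\|a\|^\circ_{r'}.\tag{2}$$

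### 3.2. Preliminary Theoretical Statements

Assumption A1 is in force throughout. The results (K1)–(K7) taken from the literature are stated in Appendix A.1. Propositions 1–5 are proved in Appendix A.3.

We repeatedly use two standard Gaussian channel bounds. If $w$ has covariance $\Gamma$ and $G$ is independent of it, then

$$\mathcal I(w;w+\sigma G)\le\tfrac12\log\det(I+\sigma^{-2}\Gamma)\le\frac{\mathbb E|w|^2}{2\sigma^2},\tag{3}$$

$$\mathbb E\big|w-\mathbb E[w\mid w+G]\big|^2\le\operatorname{tr}\big(\Gamma(I+\Gamma)^{-1}\big)\le\log\det(I+\Gamma).\tag{4}$$

**Proposition 1 (decoupling).** Suppose that $a$ is a function of a random variable $S$ with $\mathcal I(X;S)\le r$. Then

$$C^{-1}\|a\|_r^\circ\le\|a\|_r\le C\|a\|_r^\circ.$$

If $r\ge n$, the same holds for every random vector $a$.

**Proposition 2 (the largest scale).** We have $\Theta(n)\le C$ and $\|G\|_n^\circ\le C$. Every random $a\in\mathbb R^n$ satisfies $\|a\|_1^\circ\le C\sqrt n\,(\mathbb E|a|^p)^{1/p}$.

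In particular, $\Theta(1)<\infty$ by (2).

**Proposition 3 (Gaussian conditional means).** If $\mathcal I(G;S)\le r$, then $\|\mathbb E[G\mid S]\|_r^\circ\le CL^2\Theta(r)$.

**Proposition 4 (successive refinement).** Let $w\in\mathbb R^n$ depend arbitrarily on $X$, with $\mathbb E|w|^2\le q$. Let $S=w+\sqrt{q/r}\,G$, with $G$ independent of $(X,w)$. Then

$$\big\|w-\mathbb E[w\mid S]\big\|_r\le CL^3\,\Theta(r)\sqrt{q/r}.$$

**Proposition 5 (cheap displacements).** Consider either of the following cases:

- (a) $\nu=\pi_{\theta'}$, $u=\theta'-\theta$ and $q=\langle\nabla V(\theta')-\nabla V(\theta),u\rangle$;
- (b) $\nu$ is the exponential tilt of $\pi_\theta$ with mean $y/2$, $u=0$ and $q=\Lambda^*(y)$.

Then there is a random $w$ such that $X+w\sim\nu$ and

$$\mathbb E\Delta\big(Z,(u,w)\big)\le Cq,\qquad \log\det(I+\operatorname{Cov}w)\le CLq.$$

The next statement passes from a random displacement to its mean.

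**Proposition 6.** Let $\zeta=(u,w)$ with $u$ deterministic, and let $1\le q\le r$. If $\mathbb E\Delta(Z,\zeta)\le q$ and $\log\det(I+\operatorname{Cov}w)\le q$, then

$$\|\mathbb E\zeta\|_q^\circ\le C\sqrt{r/q}+CL^3\Theta(r).$$

*Proof.* With fresh independent Gaussians, put

$$S'=w+G',\qquad \tilde w=w-\mathbb E[w\mid S'],\qquad S=\tilde w+\sqrt{q/r}\,G.$$

By (4), $\mathbb E|\tilde w|^2\le q$. The chain rule, data processing and (3) give

$$\mathcal I(X;S',S)\le \mathcal I(w;S')+\mathcal I(\tilde w;S\mid S')\le q/2+r/2\le r.$$

The vector $\hat\zeta=(u,\mathbb E[w\mid S']+\mathbb E[\tilde w\mid S])$ is a function of $(S',S)$. It has the same mean as $\zeta$, and $\zeta-\hat\zeta=\tilde w-\mathbb E[\tilde w\mid S]$. Since $\|\zeta\|_r\le1$, Propositions 1 and 4 yield

$$\|\mathbb E\zeta\|_r^\circ\le\|\hat\zeta\|_r^\circ\le C\|\hat\zeta\|_r\le C+CL^3\Theta(r)\sqrt{q/r}.$$

Now apply (2). ∎

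**Proposition 7.** $\Theta(1)\le\omega(n)$.

*Proof.* Let $R\ge1$, $q\ge r\ge1$ and $\Lambda^*(y)\le q$. Proposition 5(b) gives a displacement with mean $y/2$ that satisfies the hypotheses of Proposition 6 at level $q'=CLq$. Apply that proposition at the pair $(q',Rq')$, and return to level $q$ by (2). As $\Theta$ is non-increasing, we obtain

$$\Theta(r)\le CL^4\big(\sqrt R+\Theta(Rr)\big).$$

Choose $\log R=\sqrt{L\log(2L)}$. After $m=\lceil L/\log R\rceil$ iterations the argument of $\Theta$ exceeds $n$. Proposition 2 then gives $\Theta(1)\le C(CL^4)^m\sqrt R\le\omega(n)$. ∎

### 3.3. Discretisation Error Estimates

For Algorithm 2, write $e_j=W_2^2(\mathcal L(Y_j),\pi^N)$ and $K_j=\mathrm{KL}(\mathcal L(Y_j)\,|\,\pi^N)$.

**Proposition 8.** There is $c_p\in(0,1)$ such that, for $\lambda\le c_p/\beta$,

$$e_{j+1}\le e_j-\lambda K_{j+1}+C\lambda^2\beta d_N.$$

The first $j$ iterations use, in expectation, at most $Cj(1+\lambda\beta d_N)+C\beta e_0$ evaluations of $(U,\nabla U)$ per particle.

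*Proof.* See Appendix A.4. ∎

### 3.4. Main results and global error

**Theorem 1.** Let A1 hold and put $\omega=\omega(d^x)$. For every $\theta$ and $X\sim\pi_\theta$, the following hold.

**(i)** The random variable $H=\|\Sigma_\theta^{1/2}\nabla_x^2U(\theta,X)\Sigma_\theta^{1/2}\|_{\mathrm{op}}$ satisfies $\mathbb EH\le\omega$ and $\mathbb P(H>\omega+Ct)\le e^{-t}$ for $t\ge0$. In particular,

$$\Sigma_\theta^{-1}\preceq\mathbb E\nabla_x^2U(\theta,X)\preceq\omega\,\Sigma_\theta^{-1}.$$

**(ii)** For every $\xi$, one has $\log\mathbb Ee^{\langle\xi,X-m_\theta\rangle}\le1+\omega\,\Sigma_\theta[\xi]$.

**(iii)** For every $\theta'$,

$$\Psi_\theta\big(\theta'-\theta,\;m_{\theta'}-m_\theta\big)\le\omega\,\langle\nabla V(\theta')-\nabla V(\theta),\theta'-\theta\rangle.$$

*Proof.* All three statements are invariant under affine changes of $x$, so we use the normalisation of Subsection 2.3.

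(i) For a unit vector $e$, take $S=\operatorname{sign}\langle e,G\rangle$. Then $\mathcal I(G;S)\le1$ and $\mathbb E[G\mid S]=\pm\sqrt{2/\pi}\,e$. Propositions 3 and 7 give

$$\sup_{|a|\le1}\|a\|_1^\circ\le\omega.\tag{5}$$

Let $\Omega(x)=\max_{|a|\le1}\Delta((\theta,x),a)$, where $a\in\mathbb R^n$, and let $w=w(X)$ be a measurable maximiser. Put $\hat w=\mathbb E[w\mid w+G]$.

Proposition 4 with $q=r=1$ gives $\|w-\hat w\|_1\le\omega$. Since $|\hat w|\le1$, Proposition 1, (3) and (5) give $\|\hat w\|_1\le\omega$. Hence $\|w\|_1\le\omega$, and Property 1 yields

$$\mathbb E\,\Omega(X)\le\omega.\tag{6}$$

Suppose that $\{\Omega>s\}$ has probability $\delta>0$. Apply (K1) to $\pi_\theta$ conditioned on this event. Property 2 then gives $s\le C(\omega+\log(1/\delta))$. As $H\le C\Omega(X)$, both bounds on $H$ follow. The lower bound on the mean Hessian is the Cramér–Rao inequality.

(ii) The Cramér–Rao inequality, Property 1 and Proposition 7 give

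$$|y|^2\le\mathbb E\nabla_x^2U(Z)[y]\le C\Psi(y)\le\omega\,\big(1+\Lambda^*(y)\big).$$

Take Legendre transforms.

(iii) Let $\zeta=(u,w)$ and $q$ be as in Proposition 5(a). The claim is that $a=\mathbb E\zeta$ satisfies $\Psi(a)\le\omega q$. Choose $q'=CLq$ so that it dominates both bounds in that proposition.

If $q'\ge1$, Proposition 6 with both levels equal to $q'$ gives $\|a\|_{q'}^\circ\le\omega$. Property 1 then gives the claim.

If $q'<1$, the vector $\bar w=w-\mathbb Ew$ satisfies $\mathbb E|\bar w|^2\le e^{q'}-1\le2q'$. Property 1 gives

$$\Delta(Z,a)\le C\Delta(Z,\zeta)+C\,\Omega(X)\max(|\bar w|^2,|\bar w|^p).$$

By (6) and Markov's inequality, the three bounds $\Delta(Z,\zeta)\le6q'$, $\Omega(X)\le6\omega$ and $|\bar w|^2\le12q'$ hold together with probability at least $1/2$. On that event $\Delta(Z,a)\le\omega q'$. Since $\Delta(Z,a)$ is a polynomial in $X$, (K3) bounds its mean by $\omega q'$. ∎

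Part (iii) is a reverse form of Prékopa's inequality. Its infinitesimal version compares the observed information with the complete-data information.

**Corollary 1.** Let $J_\theta=\mathbb E_{\pi_\theta}\nabla^2U(\theta,X)$. For every $u\in\mathbb R^{d^\theta}$,

$$\nabla^2V(\theta)[u]\le\min_bJ_\theta[(u,b)]\le\omega(d^x)\,\nabla^2V(\theta)[u].$$

*Proof.* For every $b$, differentiating twice gives $\nabla^2V(\theta)[u]=J_\theta[(u,b)]-\operatorname{Var}\langle\nabla U(Z),(u,b)\rangle$. This proves the first inequality. For the second, take $\theta'=\theta+su$ in Theorem 1(iii), divide by $s^2$, and let $s\to0$. ∎

**Theorem 2.** Let A1 hold. From every initial point, Algorithm 1 satisfies

$$V(\theta_j)-V(\theta^*)\le\Big(1-\frac1{\omega(d^x)}\Big)^j\big(V(\theta_0)-V(\theta^*)\big).$$

*Proof.* Put $\theta=\theta_j$. For any $(u,b)$, translation of the integration variable and Jensen's inequality give

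$$V(\theta+u)-V(\theta)=-\log\mathbb Ee^{U(Z)-U(Z+(u,b))}\le\mathbb E\big[U(Z+(u,b))-U(Z)\big].$$

Algorithm 1 minimises the right-hand side. Let $a=(\theta^*-\theta,m_{\theta^*}-m_\theta)$ and $q=\langle\nabla V(\theta),\theta-\theta^*\rangle$. Test with $(u,b)=sa$, where $0\le s\le1$. Remark 1, Property 1 and Theorem 1(iii) yield

$$V(\theta_{j+1})-V(\theta)\le-sq+\Psi_\theta(sa)\le-sq+\omega s^2q.$$

Choose $s=1/(2\omega)$ and use $q\ge V(\theta)-V(\theta^*)$. ∎

**Remark 3.** Suppose $U=\sum_iU_i(\theta,x_i)$, with one block for each observation and each $U_i$ satisfying A1. Both sides of Theorem 1(iii) add over the blocks. The rate in Theorem 2 then depends only on $p$ and the largest block dimension, and not on the number of observations.

**Theorem 3.** Let A1 hold, let $\lambda\le c_p/\beta$, and put $\omega=\omega(d_N)$. Algorithm 2 satisfies, for all $j$,

$$\alpha\,\mathbb E|\theta_j-\theta^*|^2\le\omega\left[\frac{d^\theta}N+\Big(e^{-\alpha\lambda j/\omega}+\lambda\beta\Big)\Big(d^x+\frac{d^\theta}N\Big)\right].$$

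*Proof.* By exchangeability, $\mathbb E_{\pi^N}\nabla^2\Phi[(\sqrt Nu,b^1,\dots,b^N)]=\sum_i\bar J[(u,b^i)]$. Therefore

$$\alpha I\preceq\mathbb E_{\pi^N}\nabla^2\Phi\preceq\beta I.\tag{7}$$

Apply Theorem 1(i) and (ii) to $\Phi$. With $s=\omega/\alpha$, a vector $Y\sim\pi^N$ satisfies

$$\operatorname{Cov}Y\preceq sI,\qquad \log\mathbb Ee^{\langle\xi,Y-\mathbb EY\rangle}\le1+s|\xi|^2.\tag{8}$$

By (K7), $e_j\le CsK_j$. Proposition 8 therefore gives

$$e_j\le e^{-\alpha\lambda j/\omega}e_0+\omega\lambda\beta d_N/\alpha.$$

It remains to locate the modes. Let $f$ be a centred log-concave density on $\mathbb R^m$ satisfying (8), with mode $y^*$. Since $f((y+y^*)/2)\ge f(y)$, a change of variables and Jensen's inequality give

$$\int e^{\langle\xi,y\rangle}f(y)\,dy\ge2^{-m}e^{\langle\xi,y^*\rangle/2}.$$

Taking $\xi=y^*/(4s)$ shows that $|y^*|^2\le32sm$. Hence $\int|y-y^*|^2f\le33sm$.

Applied to $\pi^N$, this gives $e_0\le\omega d_N/\alpha$. Applied to the marginal of $\sqrt N\theta$, whose mode is $\sqrt N\theta^*$, it gives $N\,\mathbb E_{\pi^N}|\theta-\theta^*|^2\le\omega d^\theta/\alpha$. The triangle inequality for $W_2$ completes the proof. ∎

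**Corollary 2.** Let $\epsilon\in(0,1)$. Up to factors $\omega(d/\epsilon)$, Algorithm 2 achieves $\alpha\,\mathbb E|\theta_j-\theta^*|^2\le\epsilon^2$ with

$$N=\frac{d^\theta}{\epsilon^2}\ \text{ particles},\qquad j=\frac\beta\alpha\,\frac d{\epsilon^2}\ \text{ iterations},$$

and an average of $d^\theta$ expected evaluations per particle and iteration.

*Proof.* Put $\varpi=\omega(d/\epsilon)$ and $N=\lceil3\varpi d^\theta/\epsilon^2\rceil$. If the constant in $\varpi$ is large enough, $\varpi$ dominates the factor $\omega(d_N)$ of Theorem 3. Take

$$\lambda=\frac{c_p\epsilon^2}{3\varpi\beta d},\qquad j=\Big\lceil\frac{\varpi}{\alpha\lambda}\log\frac{3\varpi d}{\epsilon^2}\Big\rceil.$$

Each of the three error terms is then at most $\epsilon^2/3$. The evaluation count follows from Proposition 8 and $e_0\le\omega d_N/\alpha$. ∎

### 3.5. Summary of contributions and discussion

- Every convex polynomial potential is $d^{o(1)}$-smooth with high probability in isotropic position. The bound depends only on the degree and the dimension.
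- Shifted EM converges globally, at a linear rate that is independent of the coefficients of the model.
- For the particle scheme, the exponent of the dimension no longer depends on the degree. Neither strong convexity nor coordinate-wise dissipativity is needed.

**Table 1.** Iterations needed for root mean square accuracy $\epsilon$, omitting logarithmic and subpolynomial factors. The last row measures the error in the units of Corollary 2.

| Algorithm | Potential | Iterations | Other constants |
|---|---|---|---|
| IPLA [1] | strongly convex, Lipschitz gradient | $d\,\epsilon^{-2}$ | convexity, Lipschitz |
| tIPLAc [16] | strongly convex, coordinate-wise dissipative, growth of order $p$ | $d^{2p-2}\epsilon^{-2}$ | convexity, local Lipschitz |
| Algorithm 2 | convex polynomial of degree $p$ | $d\,\epsilon^{-2}$ | $\beta/\alpha$, which is 1 after reparametrisation |

The scope has limits. Assumption A1 requires an actual polynomial, whereas [16] requires only polynomial growth. Theorem 2 counts exact EM steps. We do not analyse the cost of learning the reparametrisation that gives $\alpha=\beta$. Theorem 3 relies on the recent preprint [26], while Theorems 1 and 2 use only published results. We do not know whether $\omega$ in Theorem 1(iii) can be replaced by a constant depending only on $p$.

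## 4. Examples

### 4.1. The toy examples of [16]

The higher order example of [16] is

$$U=|x|^{4m}+(|x|^{2m}+1)(|\theta|^{2m}+1)+|\theta|^{4m}+|x|^4+(|x|^2+1)(|\theta|^2+1)+|\theta|^4.$$

It satisfies A1 with $p=4m$, and the mixed term example there satisfies A1 with $p=4$. The logistic regression example is not polynomial and is not covered.

The dependence on the degree improves even without reparametrisation. Suppose $U$ is $\mu$-strongly convex with minimiser $v^*$, and put $M_0=\max_{|a|\le1}\Delta(v^*,a)$. Then $\alpha\ge\mu$. Properties 1 and 2 give

$$\|\nabla^2U(v)\|_{\mathrm{op}}\le C\big(M_0+U(v)-U(v^*)\big).$$

Since $\mathbb E_{\pi^N}\Phi\le d_N$ (Appendix A.4), we obtain $\beta\le C(M_0+d)$. At fixed accuracy, Corollary 2 thus gives $d^{2+o(1)}$ iterations in the original coordinates for every $m$. For $m=15$, the bound in [16] is of order $d^{118}$.

### 4.2. What cannot be removed

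*Some dependence on the dimension is necessary in Theorem 1(i).* For $U=\sum_{i\le n}x_i^p$ with even $p\ge4$, the variable $H$ is a constant multiple of $\max_i|X_i|^{p-2}$. It is of order $(\log n)^{1-2/p}$.

*Polynomial growth is not enough.* Let $U(x)=x^2/2+K(|x|-1)_+^4$ on $\mathbb R$. As $K\to\infty$, the variance tends to that of a truncated Gaussian, while $\mathbb EU''$ is of order $K^{1/4}$.

*The shift is necessary in Theorem 2.* For $U=\theta^2/2+K(x-\theta)^2/2$, ordinary EM gives $\theta_{j+1}=K\theta_j/(1+K)$.

## Appendix A. Proofs of Section 3

### A.1. Known results

**(K1)** [6, 11]. Let $\mu\propto e^{-F}$, with $F$ smooth and convex. For every law $\nu$ there is a coupling $X\sim\mu$, $Y\sim\nu$ with

$$\mathbb E[F(Y)-F(X)-\langle\nabla F(X),Y-X\rangle]\le\mathrm{KL}(\nu|\mu).$$

**(K2)** [17]. An isotropic log-concave law on $\mathbb R^n$ satisfies $\operatorname{Var}f\le CL\,\mathbb E|\nabla f|^2$.

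**(K3)** [10]. Let $X$ be log-concave and let $Q$ be a polynomial of degree at most $p$. If $\mathbb P(|Q(X)|\le t)\ge1/2$, then $\mathbb E|Q(X)|\le Ct$.

**(K4)** [12]. For $\mu$ as in (K1), let $\mathcal A\phi=\operatorname{tr}\nabla^2\phi-\langle\nabla F,\nabla\phi\rangle$. Then $\mathcal A(C_c^\infty)$ is dense among the centred functions in $L^2(\mu)$.

**(K5)** [2, Theorem 8.2.1]. Suppose that a weakly continuous curve of laws solves $\partial_t\mu_t+\operatorname{div}(b_t\mu_t)=0$, with $b$ Borel and $\int_0^1\!\int|b_t|^2d\mu_t\,dt<\infty$. Then there is a random absolutely continuous path with $X_t\sim\mu_t$ and $\dot X_t=b_t(X_t)$.

**(K6)** [15, Lemma 5]. Write $\mathcal H(\nu)=\int\nu\log\nu$. Let $\nu,\pi$ have finite second moments, with $\mathcal H(\pi)$ finite, and let $\nu'=\nu*\mathcal N(0,2\lambda I)$. Then

$$W_2^2(\nu',\pi)\le W_2^2(\nu,\pi)-2\lambda\big(\mathcal H(\nu')-\mathcal H(\pi)\big).$$

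**(K7)** [26]. A centred log-concave density whose linear marginals are subgaussian with parameter $\sigma$ satisfies a log-Sobolev inequality with constant $C\sigma^2$, where $C$ is universal. The bound (8) gives $\sigma^2\le Cs$. By [27], a log-concave $\pi$ satisfying (8) therefore obeys $W_2^2(\nu,\pi)\le Cs\,\mathrm{KL}(\nu|\pi)$ for all $\nu$.

### A.2. Proofs of Properties 1–3

The polynomial $\phi(s)=D(v+sa,v)=\sum_{i=2}^pc_is^i$ satisfies $0\le\phi\le\phi(1)$ on $[0,1]$. Equivalence of norms on polynomials of degree at most $p$ gives $\sum_i|c_i|\le C\phi(1)$. This bounds $\phi''(0)$, $\phi(s)+\phi(-s)$ and $D(v,v+a)=\phi'(1)-\phi(1)$ as claimed. Convexity gives $\Delta(v,a+b)\le\frac12\Delta(v,2a)+\frac12\Delta(v,2b)$, which completes Property 1.

For Property 2, put $b=v'-v$. Then

$$\Delta(v',a)=D(v'+a,v)+D(v'-a,v)-2D(v',v)\le\Delta(v,b+a)+\Delta(v,b-a),$$

and Property 1 applies.

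For Property 3, let $M=\max_tD(v_t,v_0)$ be attained at $t_*$, and put $a=v_{t_*}-v_0$. Properties 1 and 2 give $\nabla^2U(v_t)[a]\le CM$ for every $t$. By convexity and Cauchy–Schwarz,

$$M\le\langle\nabla U(v_{t_*})-\nabla U(v_0),a\rangle=\int_0^{t_*}\langle\nabla^2U(v_t)\dot v_t,a\rangle\,dt\le\sqrt{CM}\Big(\int_0^1\nabla^2U(v_t)[\dot v_t]\,dt\Big)^{1/2}.$$

The claim follows. ∎

### A.3. The multiscale estimates

#### Proof of Proposition 1

Conditionally on $S$, use (K1) to couple $X$ with a vector $X'$ of law $\pi_\theta$. Optimal couplings can be selected measurably in $S$. Then $Z'=(\theta,X')$ is independent of $S$, and

$$\mathbb ED(Z,Z')\le\mathcal I(X;S)\le r.$$

If $r\ge n$, take instead $X'$ independent of $(X,a)$. Integration by parts gives $\mathbb ED(Z,Z')=n\le r$.

In both cases $\mathbb E\Delta(Z',a/s)=\mathbb E\Psi(a/s)$. Properties 1 and 2 give

$$\mathbb E\Delta(Z,a/s)\le C\big(\mathbb E\Psi(a/s)+r\big),\qquad \mathbb E\Psi(a/s)\le C\big(\mathbb E\Delta(Z,a/s)+r\big).$$

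By convexity, replacing $s$ by $2Cs$ divides either left-hand side by at least $2C$. This proves both comparisons. ∎

#### Proof of Proposition 2

Let $q\ge n$ and $\Lambda^*(y)\le q$. By (K1) and Property 1, there is a displacement $w$ with mean $y$ and $\|w\|_q\le C$. Proposition 1 gives $\|y\|_q^\circ\le\|w\|_q^\circ\le C$. Hence $\Theta(n)\le C$.

Let $X_1,X_2,\dots$ be independent copies of $X$. Since $\mathbb E\Delta(Z,X_1-X)\le Cn$, we have

$$\|X\|_n^\circ\le\|X-X_1\|_n^\circ\le C\|X-X_1\|_n\le C.$$

The cumulant of order $i\ge2$ of $j^{-1/2}(X_1+\dots+X_j)$ is $j^{-(i-2)/2}$ times that of $X$. The moment–cumulant formula therefore gives

$$\mathbb E\Psi\big(j^{-1/2}(X_1+\dots+X_j)\big)=Q(j^{-1/2})$$

for a polynomial $Q$ of degree at most $p$ with $Q(0)=\mathbb E\Psi(G)$. By Property 1, the left-hand side lies in $[0,Cn]$ for $j=1,\dots,p+1$. Lagrange interpolation gives $\mathbb E\Psi(G)\le Cn$, so $\|G\|_n^\circ\le C$.

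For a unit vector $e$, conditioning on $\operatorname{sign}\langle e,G\rangle$ now shows that $\Psi(\sqrt{2/\pi}\,e)\le Cn$. Thus $\Psi(a)\le Cn(|a|^2+|a|^p)$ on $\mathbb R^n$, which implies the last assertion. ∎

#### Proof of Proposition 3

*Step 1: conditional means of $X$.* By the definition of $\Theta$, every $y$ satisfies $\Psi(y/\Theta(r))\le r+\Lambda^*(y)$. Also, $\mathbb E\Lambda^*(\mathbb E[X\mid S])\le\mathcal I(X;S)$. Consequently,

$$\mathcal I(X;S)\le r\quad\Longrightarrow\quad\|\mathbb E[X\mid S]\|_r^\circ\le2\Theta(r).\tag{9}$$

*Step 2: correlating $X$ with a Gaussian.* Let $O=X+\tilde G$, with $\tilde G$ independent of $X$. Put $\Gamma(O)=\operatorname{Cov}(X\mid O)$ and $A=\mathbb E\Gamma(O)$. The Jacobian of $o\mapsto\mathbb E[X\mid O=o]$ is $\Gamma(o)$, and $\Gamma(o)\preceq I$ by the Brascamp–Lieb inequality. By (K2), $O$ has Poincaré constant at most $CL$. As in [17], for a unit vector $e$,

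$$1=A[e]+\operatorname{Var}\mathbb E[\langle e,X\rangle\mid O]\le A[e]+CL\,\mathbb E|\Gamma(O)e|^2\le(1+CL)A[e].$$

Hence $A\succeq\gamma I$ with $\gamma=1/(CL)$.

Draw $X'$ afresh from the conditional law of $X$ given $O$. Then $X'\sim\pi_\theta$, and Gaussian integration by parts gives $\mathbb E[X'\tilde G^{\mathsf T}]=A$. With an independent $G''$, the vector

$$G=\gamma A^{-1}\tilde G+(I-\gamma^2A^{-2})^{1/2}G''$$

is standard Gaussian and satisfies $\mathbb E[X'G^{\mathsf T}]=\gamma I$. The Hermite expansion of $f(G)=\mathbb E[X'\mid G]$ is therefore $\sum_{i\ge1}f_i(G)$, with $f_1(G)=\gamma G$ and $\mathbb E|f_i|^2\le n$.

*Step 3: extracting the linear term.* We use the device behind Pisier's logarithmic $K$-convexity bound [28]. Put $\rho_0=1/(2\sqrt p)$. Bernstein's inequality states that $|Q'(0)|\le(M/\rho_0)\max_{|\rho|\le\rho_0}|Q(\rho)|$ for polynomials of degree at most $M$. By duality, there is a finitely supported signed measure $\eta$ on $[-\rho_0,\rho_0]$, of total variation at most $M/\rho_0$, with $\int Q\,d\eta=Q'(0)$ for all such $Q$.

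Write $P_\rho f=\sum_i\rho^if_i$. Then

$$\gamma G=\int P_\rho f(G)\,d\eta(\rho)-E,\qquad E=\sum_{i>M}f_i(G)\int\rho^i\,d\eta.$$

Hypercontractivity gives $\|f_i\|_{L^p}\le p^{i/2}\sqrt n$, so $\|E\|_{L^p}\le CM2^{-M}\sqrt n$. For $M=\lceil CL\rceil$, Proposition 2 yields $\|E\|_r^\circ\le1$.

By Mehler's formula, $P_\rho f(G)=\mathbb E[X_\rho\mid G]$ for some $X_\rho\sim\pi_\theta$. Given the pair $(G,S)$ of the statement, choose $X_\rho$ conditionally independent of $S$ given $G$. Then $\mathcal I(X_\rho;S)\le r$ and $\mathbb E[P_\rho f(G)\mid S]=\mathbb E[X_\rho\mid S]$. Conditioning the last display on $S$ and using (9), we obtain

$$\gamma\,\|\mathbb E[G\mid S]\|_r^\circ\le CL\,\Theta(r)+1.$$

This proves the claim. ∎

#### Proof of Proposition 4

The argument is a form of chaining with mutual information, in the spirit of [3, 20]. Put $r_j=4^jr$ and $\sigma_j=\sqrt{q/r_j}=2^{-j}\sigma_0$. Starting from $w_0=w$ and $G_0=G$, define with fresh Gaussians

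$$S_j=w_j+\sigma_jG_j,\qquad \hat w_j=\mathbb E[w_j\mid S_j],\qquad w_{j+1}=w_j-\hat w_j.$$

We must bound $\|w_1\|_r$. At every stage $\mathbb E|w_j|^2\le q$. By (3) and data processing,

$$\mathcal I(Y;S_j)\le r_j\quad\text{whenever $(Y,w_j)$ is independent of $G_j$.}\tag{10}$$

Using fresh randomness, draw $w_j'$ from the conditional law of $w_j$ given $S_j$. The pairs $(w_j',S_j)$ and $(w_j,S_j)$ have the same law. Hence $G_j'=(S_j-w_j')/\sigma_j$ is standard Gaussian. Since $w_j-w_j'=\sigma_j(G_j'-G_j)$, we have

$$w_{j+1}=\sigma_j\,\mathbb E[G_j'-G_j\mid w_j,S_j,G_{j+1}].\tag{11}$$

The variable $S_{j+1}$ is a function of $(w_j,S_j,G_{j+1})$. Therefore

$$\hat w_{j+1}=\sigma_j\big(\mathbb E[G_j'\mid S_{j+1}]-\mathbb E[G_j\mid S_{j+1}]\big).$$

By (10), Proposition 3 applies to both terms at level $r_{j+1}$. Also by (10), Proposition 1 applies to $\hat w_j$ at level $r_j$. Together with (2), this gives for $j\ge1$

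$$\|\hat w_j\|_r\le C2^j\|\hat w_j\|_{r_j}\le C2^j\|\hat w_j\|_{r_j}^\circ\le C2^j\sigma_{j-1}L^2\Theta(r_j)\le C\sigma_0L^2\Theta(r).$$

Let $J\ge1$ be the first index with $r_J\ge n$, so that $J\le CL$. By (11) and Proposition 2, $\|w_J\|_{r_J}^\circ\le C\sigma_{J-1}$. The second part of Proposition 1 and (2) give $\|w_J\|_r\le C\sigma_0$. The result follows from $w_1=\sum_{j=1}^{J-1}\hat w_j+w_J$. ∎

#### Proof of Proposition 5

Join $\pi_\theta$ to $\nu$ by the laws

$$\mu_t\propto\exp\big(-U(\theta+tu,x)+t\langle\xi,x\rangle\big),\qquad 0\le t\le1,$$

with means $m_t$ and covariances $\Sigma_t$. In case (a), take $\xi=0$ and $q_t=\nabla^2V(\theta+tu)[u]$. Then $\int_0^1q_t\,dt=q$. In case (b), take $\xi=\nabla\Lambda^*(y/2)$ and $q_t=\Sigma_t[\xi]$. Then convexity of $\Lambda^*$ gives $\int_0^1q_t\,dt=\langle\xi,y/2\rangle\le q$.

*Step 1: a velocity field.* We use the variational computation of [5]. Fix $t$, work in coordinates in which $\Sigma_t=I$, and take expectations under $\mu_t$. With $g=\langle u,\nabla_\theta U\rangle-\langle\xi,x\rangle$, we have $\frac d{dt}\mathbb E\psi=-\operatorname{Cov}(g,\psi)$ for test functions $\psi$.

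By (K4), choose $\phi_i\in C_c^\infty$ with $\mathcal A\phi_i\to g-\mathbb Eg$ in $L^2$. The Poincaré inequality gives $\mathbb E|\nabla\phi|^2\le CL\,\mathbb E(\mathcal A\phi)^2$, so $\nabla\phi_i$ converges in $L^2$ to a field $b_t$. It satisfies

$$\mathbb E\langle b_t,\nabla\psi\rangle=-\operatorname{Cov}(g,\psi),\qquad \mathbb Eb_t=\dot m_t.$$

The first identity is the continuity equation. Bochner's formula and integration by parts give

$$\mathbb E(\mathcal A\phi_i-g+\mathbb Eg)^2=\mathbb E\|\nabla^2\phi_i\|_{\mathrm{HS}}^2+\mathbb E\nabla^2U[(u,\nabla\phi_i)]-\Big(\mathbb E\nabla_\theta^2U[u]-\operatorname{Var}g+2\langle\xi,\mathbb E\nabla\phi_i\rangle\Big).$$

The left-hand side tends to zero. In both cases, the last bracket tends to $q_t$. Apply Fatou's lemma to the second term, and (K2) to each component of $\nabla\phi_i$. In the original coordinates this yields

$$\mathbb E\nabla^2U[(u,b_t)]\le q_t,\qquad \mathbb E\,\Sigma_t^{-1}[b_t-\dot m_t]\le CLq_t.\tag{12}$$

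The field $b_t$ is the limit of its Galerkin projections onto a fixed countable family of gradients, taken in the metric $\Sigma_t^{-1}$. It therefore has a jointly Borel version.

*Step 2: the coupling.* By (K5), there is a path $X_t\sim\mu_t$ with $\dot X_t=b_t(X_t)$. Put $X=X_0$ and $w=X_1-X_0$. Properties 1 and 3, with the first bound in (12), give $\mathbb E\Delta(Z,(u,w))\le Cq$.

Let $\Gamma_t=\operatorname{Cov}(X_t-X_0)$, $A_t=I+\Gamma_t$ and $F(t)=\log\det A_t$. Since $\Sigma_0=I$, we have $\Sigma_t\preceq2A_t$. Cauchy–Schwarz, (4) and the second bound in (12) give, for almost every $t$,

$$F'(t)=2\,\mathbb E\big\langle A_t^{-1}(X_t-X_0-m_t),\,b_t(X_t)-\dot m_t\big\rangle\le2\sqrt{\operatorname{tr}(A_t^{-1}\Gamma_t)}\,\sqrt{CLq_t}\le2\sqrt{F(t)}\,\sqrt{CLq_t}.$$

As $F(0)=0$, integration yields $F(1)\le CLq$. ∎

### A.4. The particle scheme

#### Proof of Proposition 8

We follow the convex-optimisation analysis of [15]. In this proof $D$ and $\Delta$ refer to $\Phi$, so that $D(z,z^*)=\Phi(z)$.

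*Step 1: two a priori bounds.* Let $Y,Y'$ be independent with law $\pi^N$. Convexity and integration by parts give

$$\mathbb E\Phi(Y)\le\mathbb E\langle\nabla\Phi(Y),Y-z^*\rangle=d_N.$$

By (7) and the Cramér–Rao inequality, $\operatorname{Cov}Y\succeq\beta^{-1}I$. Properties 1 and 2 therefore give, for every $z$,

$$\operatorname{tr}\nabla^2\Phi(z)\le\beta\,\mathbb E\nabla^2\Phi(z)[Y-Y']\le C\beta\big(\Phi(z)+\mathbb E\Delta(z^*,Y-Y')\big)\le C\beta\big(\Phi(z)+d_N\big).\tag{13}$$

Also, $\Phi((z+z^*)/2)\le\Phi(z)/2$ implies $\mathbb Ee^{\Phi(Y)/2}\le2^{d_N}$. The entropy variational inequality then gives

$$\mathbb E\Phi(Y_j)\le2K_j+2d_N.\tag{14}$$

*Step 2: the drift step.* On the sublevel set $\{\Phi\le\Phi(z)\}$, the Hessian is bounded by the right-hand side of (13). By the descent lemma, (1) holds once $1/h$ exceeds this bound. So $\mathcal G_\lambda(z)$ is well defined and costs at most

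$$C\big(1+\lambda\beta(\Phi(z)+d_N)\big)\tag{15}$$

evaluations per particle.

For any $y'$, convexity and (1) give $|y^+-y'|^2\le|y-y'|^2-2h(\Phi(y^+)-\Phi(y'))$. Summing over the substeps, along which $\Phi$ decreases, we get

$$|\mathcal G_\lambda(z)-y'|^2\le|z-y'|^2-2\lambda\big(\Phi(\mathcal G_\lambda(z))-\Phi(y')\big).\tag{16}$$

The choice $y'=z^*$ shows that the iterates have finite moments of all orders.

*Step 3: the recursion.* Apply (16) to an optimal coupling of $Y_j$ and $\pi^N$, and then apply (K6). This gives

$$e_{j+1}\le e_j-2\lambda K_{j+1}+2\lambda\,\mathbb E\big[\Phi(Y_{j+1})-\Phi(\mathcal G_\lambda(Y_j))\big].$$

By convexity and Gaussian integration by parts, the last expectation is at most $2\lambda\,\mathbb E\operatorname{tr}\nabla^2\Phi(Y_{j+1})$. By (13) and (14), this is at most $C\lambda\beta(K_{j+1}+d_N)$. The stated recursion follows when $c_p$ is small enough.

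Summing the recursion gives $\lambda\sum_{i=1}^jK_i\le e_0+Cj\lambda^2\beta d_N$. Combining this with (14), (15) and $\Phi(Y_0)=0$ proves the evaluation count. ∎
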